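# Exact Limits of the Single-Letter Rate-Cost Formula in Static Time-Invariant Control (STIC) Systems with Preview

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a static time-invariant control (STIC) system, the latest action sets the law of the next state. Atay, Chandrasekaran and Kostina found a single-letter formula for the rate-cost function $F(D)$ of such systems. It is a lower bound for causal encoders, and it is achievable up to a logarithmic gap. For memoryless sources, letting the encoder look ahead closes the gap and leaves the lower bound intact. We determine how much of this holds for STIC systems with finite alphabets, at cost levels above the minimum.

With full preview, the optimal rate depends on the mechanism that generates the states, and not only on their kernel. We show that the rates of the mechanisms with a given kernel fill exactly an interval $[G(D),F(D)]$, where $G$ is a second single-letter convex program. The upper endpoint is attained when each action draws from its own stack of outcomes, so $F(D)$ is an exact operational rate for a single plant. Suppose that $F(D)>0$ and that an optimizer uses every pair of consecutive actions. Under a nondegeneracy condition, the stack mechanism then needs $nF(D)-\kappa n^{1/3}+o(n^{1/3})$ bits for $n$ steps, where $\kappa$ is the expected maximum of a Brownian field with parabolic drift. Under the same positivity assumptions, we decide exactly when $F(D)$ remains optimal for plants driven by i.i.d. disturbances. Finally, the best rate of one decoder that serves all mechanisms is given by a linear program, and it can exceed $F(D)$ by $\log F(D)-1$ with $F(D)$ arbitrarily large.

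## I. Introduction

Many controlled systems respond only to the latest decision. A dispatcher picks a queue and sees the job at its head. A platform picks a user group and sees the next response from it. Atay, Chandrasekaran and Kostina [1] call these *static time-invariant control* (STIC) systems. With states $X_t$ and actions $U_t$, the defining property is that one kernel $Q$ gives

$$P_{X_t\mid X_{[t-1]},U_{[t-1]}}=Q(\cdot\mid U_{t-1})\qquad\text{for all }t. \tag{1}$$

When an encoder must describe the states to the controller, the benchmark for its bit rate is the least directed information rate from states to actions at average cost $D$. The main theorem of [1] evaluates this benchmark as

$$F(D)=\min_{P_{U',X,U}}\big\{I(X;U\mid U'):\ \mathbb E[c(X,U)]\le D,\ \ P_U=P_{U'},\ \ P_{U',X}=P_{U'}Q\big\}. \tag{2}$$

The operational meaning of (2) is only approximate. By [2], the least rate of a causal prefix-free code lies between

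$$F(D)\qquad\text{and}\qquad F(D)+\log\big(F(D)+3.4\big)+2. \tag{3}$$

For an uncontrolled memoryless source, (2) is Shannon's rate-distortion function and much more is true. An encoder that sees the whole source sequence in advance achieves $F(D)$ and can do no better. This paper asks how far the STIC formula can be improved in the same direction. Does preview remove the gap in (3), and does the lower bound survive it?

In a control system, future states depend on future actions. An encoder with preview therefore sees what *would* happen under each action sequence. The kernel does not say how these alternatives are related. We call their joint law a *mechanism*.

**Remark 1 (One kernel, several mechanisms).** Let a binary state differ from the last binary action with probability $\theta<1/2$. The plant may add an i.i.d. noise bit to the action. It may instead replace the action by a fair bit with probability $2\theta$. Or it may keep one queue of noise bits for each action. No causal experiment distinguishes the three plants. We will see that, with preview, the second has a strictly smaller rate than the first, and the third saves order $n^{1/3}$ bits over the first.

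*Notation.* We write $X_{[t]}=(X_1,\dots,X_t)$. Logarithms are binary, $h$ is the binary entropy, $\mathsf{KL}$ is relative entropy, and $\ell(B)$ is the length of a string $B$. The norm $\|\cdot\|$ is Euclidean. Subscripts denote marginals, also for signed vectors.

### A. Formal problem setup

The alphabets $\mathcal X,\mathcal U$ are finite, $|\mathcal U|\ge2$, and $0\le c\le c_{\max}$. An initial action $U_0=u_0$ is fixed. Let $D_{\min}$ be the least $D$ for which (2) is feasible.

A *mechanism* for $Q$ is a random array

$$W=\big(X_t(u_{[t-1]}):\ t\ge1,\ u_{[t-1]}\in\mathcal U^{t-1}\big)$$

such that, along each fixed action sequence, the entries $X_t(u_{[t-1]})$ are independent with laws $Q(\cdot\mid u_{t-1})$. Actions $U_{[n]}$ produce the states and the total cost

$$X_t=X_t(U_{[t-1]}),\qquad C_n=\sum_{t=1}^n c(X_t,U_t). \tag{4}$$

A causal policy yields the same joint law of states and actions under every mechanism, namely the one prescribed by (1). Three kinds of mechanism will be used.

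- A *table mechanism* has $X_t=f(U_{t-1},N_t)$ with i.i.d. disturbances $N_t$.
- The *stack mechanism* has independent variables $Z_{u,i}\sim Q(\cdot\mid u)$. The $i$th use of action $u$, counting $U_0$, produces the state $Z_{u,i}$.
- The *tree mechanism* has all entries of $W$ independent.

A *decoder* maps a prefix-free set of binary strings into $\mathcal U^n$. An *encoder* observes $W$ and chooses one such string $B$, possibly at random. Let $R_{W,n}(D)$ be the infimum of $\mathbb E[\ell(B)]/n$ over decoders and encoders with $\mathbb E[C_n]\le nD$, and put $R_W(D)=\limsup_n R_{W,n}(D)$.

We also consider decoders that are designed from $Q$ alone. Their rate is

$$R^{\rm univ}_n(D)=\inf_{\text{decoder}}\ \sup_{W}\ \inf_{\text{encoder}:\ \mathbb E[C_n]\le nD}\ \frac1n\mathbb E[\ell(B)].$$

### B. Contributions

Let $\mathcal T=\{(u',x,u):Q(x\mid u')>0\}$. Let $\mathcal P(D)$ be the set of distributions on $\mathcal T$ with $P_U=P_{U'}$ and $\mathbb E_P[c]\le D$. Define

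$$\imath_P(u',x,u)=\log\frac{P(x\mid u',u)}{Q(x\mid u')},\qquad K(P)=\mathbb E_P[\imath_P]=\mathsf{KL}\big(P\,\|\,P_{U',U}\,Q\big). \tag{5}$$

The function $K$ is convex and continuous. It equals $I(X;U\mid U')$ when $P_{U',X}=P_{U'}Q$. Replacing that constraint in (2) by an entropy constraint gives the convex program

$$G(D)=\min\big\{K(P):\ P\in\mathcal P(D),\ \ K(P)\le H_P(U\mid U')\big\}. \tag{6}$$

For the third program, choose the joint law of $U'$ and a map $S:\mathcal X\to\mathcal U$. Given $(U',S)$, draw $X\sim Q(\cdot\mid U')$ and set $U=S(X)$. Then

$$J(D)=\min_{P_{U',S}}\big\{H(U\mid U',S):\ P_{U',X,U}\in\mathcal P(D)\big\} \tag{7}$$

is a linear program. The functions $G,F,J$ are finite, convex and nonincreasing on $[D_{\min},\infty)$, and hence continuous on its interior.

**Theorem 1.** *Let $D>D_{\min}$.*

*(a) As $W$ ranges over the mechanisms for $Q$, the values $R_W(D)$ fill exactly the interval $[G(D),F(D)]$. The rates $R_{W,n}(D)$ converge to $F(D)$ for the stack mechanism and to $G(D)$ for the tree mechanism.*

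*(b) $R_n^{\rm univ}(D)\to J(D)$.*

Thus (2) is the exact worst-case rate with preview, and $G(D)$ is the best lower bound that depends only on the kernel and the cost. The rate $J(D)$ is achieved by entropy coding the actions of a causal policy. The gap $J-F$ is therefore the gap between a min–max and a max–min, and preview does not reduce it.

The next two theorems require a support condition. Call $D>D_{\min}$ *regular* if $F(D)>0$ and (2) has an optimizer $P^\star$ with $P^\star_{U',U}>0$ everywhere. At a regular level, $\lambda=-F'(D)$ exists. Proposition 5 gives functions $v$ and $\xi$ such that, on $\mathcal T$,

$$\imath_{P^\star}(u',x,u)+\lambda c(x,u)=g+\xi(u',x)+v(u')-v(u), \tag{8}$$

where $g=F(D)+\lambda D$ and $\sum_xQ(x\mid u)\xi(u,x)=0$ for every $u$. The function $\xi$ is unique, and we call it the *centered tilted information*. Put $\sigma_u^2=\sum_xQ(x\mid u)\xi(u,x)^2$.

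The directions that preserve the equality constraints of (2) form the space

$$\mathcal V=\Big\{z\in\mathbb R^{\mathcal T}:\ \textstyle\sum z=0,\ \ z_U=z_{U'},\ \ z_{U',X}=z_{U'}Q\Big\}.$$

Call a regular level *nondegenerate* if the quadratic form

$$\Gamma(z)=\frac{\log e}{2}\sum_{\mathcal T}\frac{\big(z(u',x,u)-z_{U',U}(u',u)\,P^\star(x\mid u',u)\big)^2}{P^\star(u',x,u)} \tag{9}$$

is positive definite on $\mathcal V$. For Hamming cost and any strictly positive kernel, all sufficiently small $D>0$ are regular and nondegenerate (Section IV).

**Theorem 2.** *Let $D$ be regular and nondegenerate. For the stack mechanism,*

$$nR_{W,n}(D)=nF(D)-\kappa\,n^{1/3}+o(n^{1/3}), \tag{10}$$

*where, with independent two-sided standard Brownian motions $\beta_u$,*

$$\kappa=\mathbb E\,\sup_{z\in\mathcal V}\Big\{\sum_u\sigma_u\,\beta_u\big(z_{U'}(u)\big)-\Gamma(z)\Big\}. \tag{11}$$

*The constant $\kappa$ is finite, and it is positive unless $\xi\equiv0$.*

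The exponent has a simple origin. By changing the number of uses of an action by $m$, the encoder gains about $\sqrt m$ bits from the fluctuations of that stack. It pays about $m^2/n$ bits for leaving the optimizer of (2). These balance at $m\asymp n^{2/3}$.

**Theorem 3.** *Let $D$ be regular. A table mechanism $X_t=f(U_{t-1},N_t)$ has $R_W(D)=F(D)$ if and only if, almost surely, $\xi(u,f(u,N_1))$ is the same for all $u\in\mathcal U$. Otherwise $R_W(D)<F(D)$.*

Table I collects the first-order results.

**Table I. Optimal rates with preview, for $D>D_{\min}$.**

| Setting | Rate |
|---|---|
| One decoder for all mechanisms | $J(D)$ |
| Stack mechanism (the worst case) | $F(D)$ |
| Table mechanism, $D$ regular | $F(D)$ under the condition of Theorem 3, less otherwise |
| Tree mechanism (the best case) | $G(D)$ |

### C. Related work

*Rate-limited control.* The closest works are [1], which proves (2), and [2], which proves (3). Directed information is known to become exact when many independent copies of a plant or source are coded jointly [2], [3]. Theorem 1 concerns one plant and a noncausal encoder. Disturbance preview over a channel of finite capacity was studied for linear systems in [4].

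*Distortion with memory.* Abin, Gohari and Eckford [5] study block coding of an i.i.d. source $N_t$ under a distortion $d(N_t,U_t,U_{t-1})$. This is a table mechanism with state $(U_{t-1},N_t)$. Their Markov inner bound [5, Thm. 2] coincides with (2), so the inequality $R_W\le F$ for table mechanisms is theirs. Their outer bounds do not match it in general. Theorem 3 decides when that inner bound is tight at regular levels.

*Couplings and foresight.* The table and stack models are the standard constructions of a stochastic bandit [6, Ch. 4]. Joint laws of counterfactual outcomes are studied in [7]. The pathwise inequality in the proof of Proposition 4 is the martingale penalty argument of information relaxation [8]. These works impose no rate constraint.

*Source coding.* Program (7) is the controlled form of the Neuhoff–Gilbert characterization of causal codes [9]. The function $\xi$ extends the tilted information of [10]. The branching argument for the tree mechanism follows tree coding [11], [12]. That a logarithmic term is necessary in one-shot channel simulation is known from [13], [14]. Our example for $J-F$ borrows from there the idea of a widely spread information density.

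*Second-order terms.* For a memoryless source under an expected distortion constraint, the optimal expected length lies between $nR(D)$ and $nR(D)+O(\log n)$ [14]. The correction in (10) is negative and much larger. Its proof uses the localization method of cube-root asymptotics in statistics [15].

Section II states five intermediate propositions. Section III proves the theorems and then the propositions. Section IV gives examples.

## II. Main Steps in the Proofs of Theorems 1–3

Once the mechanism is fixed, we have a one-shot lossy compression problem with source $W$ and distortion $C_n$. Let $I_{W,n}(D)$ be the infimum of $I(W;U_{[n]})$ over test channels $P_{U_{[n]}\mid W}$ with $\mathbb E[C_n]\le nD$. It is convex in $D$.

Our upper bounds on this quantity use two standard facts. For every distribution $q$ on $\mathcal U^n$, and every $P$ with $P_{U',X}=P_{U'}Q$,

$$I(W;U_{[n]})\le\mathbb E\log\frac{P_{U_{[n]}\mid W}(U_{[n]}\mid W)}{q(U_{[n]})},\qquad \imath_P(u',x,u)=\log\frac{P(u\mid x,u')}{P(u\mid u')}. \tag{12}$$

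**Proposition 1 (Information form).** *For every mechanism,*

$$I_{W,n}(D)\le nR_{W,n}(D)\le I_{W,n}(D)+\log(n\log|\mathcal U|+1)+6. \tag{13}$$

*Moreover, $I_{W,n}(D)\le nF(D-c_{\max}/n)$ whenever $D-c_{\max}/n\ge D_{\min}$.*

*Proof sketch.* A one-shot coding theorem is applied to the whole horizon, so its logarithmic loss is paid once. A causal policy serves as the test channel. See Section III-D.

Let $\hat P$ be the empirical distribution of $(U_{t-1},X_t,U_t)$ for $1\le t\le n$, and let $\bar P=\mathbb E[\hat P]$. We always have $\|\hat P_U-\hat P_{U'}\|\le2/n$. Preview can bias the empirical state kernel away from $Q$, but stacks prevent this.

**Proposition 2 (Empirical converse).** *For every mechanism and every test channel,*

$$n\,\mathbb E[K(\hat P)]-|\mathcal T|\log(n+1)\le I(W;U_{[n]})\le nH_{\bar P}(U\mid U'). \tag{14}$$

*For the stack mechanism, every test channel also satisfies*

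$$\mathbb E\,\big\|\hat P_{U',X}-\hat P_{U'}Q\big\|^2\le|\mathcal U||\mathcal X|/n. \tag{15}$$

*Proof sketch.* The lower bound is the method of types. For (15), every action sequence reads an initial segment of each stack. See Section III-E.

**Proposition 3 (Tree codes).** *For the tree mechanism and $D>D_{\min}$, we have $R_W(D)\le G(D)$.*

*Proof sketch.* The entropy constraint in (6) supplies enough action blocks for the cheap ones to form a supercritical branching process. See Section III-F.

**Proposition 4 (Fixed decoders).** *For $D>D_{\min}$, we have $R_n^{\rm univ}(D)\to J(D)$.*

*Proof sketch.* Given a decoder, we compute its best causal encoder by dynamic programming. We then let histories with similar value increments share a stack. Under that mechanism, preview gains an arbitrarily small amount per step. See Section III-G.

At a regular level, put $\Delta(P)=\mathsf{KL}\big(P\,\|\,P_{U',U}\,P^\star_{X\mid U',U}\big)$.

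**Proposition 5 (Tilted information).** *Let $D$ be regular. Then $P^\star>0$ on $\mathcal T$, $\mathbb E_{P^\star}[c]=D$, and $F$ is differentiable at $D$ with $\lambda=-F'(D)>0$. Identity (8) holds with a unique $\xi$. For every mechanism and every test channel with $\mathbb E[C_n]\le nD$,*

$$I(W;U_{[n]})\ge nF(D)+\mathbb E\Big[n\Delta(\hat P)+\sum_{t=1}^n\xi(U_{t-1},X_t)\Big]-O(\log n). \tag{16}$$

*The implied constant depends only on $Q$, $c$ and $D$.*

*Proof sketch.* Identity (8) is the Lagrange condition for (2). Inserting it into (14) gives (16). See Section III-H.

For a causal encoder, the sum in (16) has mean zero. Theorems 2 and 3 determine how negative preview can make it.

## III. Proofs of the Theorems and Intermediate Propositions

### A. Proof of Theorem 1

Part (b) is Proposition 4, so we prove part (a). Proposition 1 and the continuity of $F$ give

$$R_W(D)=\limsup_n I_{W,n}(D)/n\le F(D).$$

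Choose test channels within one bit of the infimum $I_{W,n}(D)$. Pass to a subsequence along which $I_{W,n}(D)/n$ tends to its lower limit $\rho$ and $\bar P$ tends to some $P$. Then $P\in\mathcal P(D)$. By (14) and Jensen's inequality,

$$K(P)\le\rho\le H_P(U\mid U').$$

Hence $\rho\ge G(D)$. For the stack mechanism, (15) also gives $P_{U',X}=P_{U'}Q$, so $\rho\ge F(D)$. With Proposition 3, this proves both bounds and both limits.

It remains to fill the interval. Let $\Theta$ be Bernoulli$(p)$. Let $W_p$ be the stack mechanism when $\Theta=1$ and the tree mechanism when $\Theta=0$. This is again a mechanism. Since the cost depends only on the array, adjoining $\Theta$ to the source does not change $I_{W_p,n}$.

Fix a test channel from $(W_p,\Theta)$. Its mutual information is within one bit of $I(W_p;U_{[n]}\mid\Theta)$. The latter is affine in $p$, with values in $[0,n\log|\mathcal U|]$, and the expected cost is also affine in $p$. Therefore

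$$R_{W_{p'}}\big(D+|p-p'|c_{\max}\big)\le R_{W_p}(D)+|p-p'|\log|\mathcal U|.$$

On $(D_{\min},\infty)$ the functions $R_{W_p}$ are convex, with values in $[0,\log|\mathcal U|]$. They are thus uniformly Lipschitz near $D$. It follows that $p\mapsto R_{W_p}(D)$ is continuous, and it takes every value between $G(D)$ and $F(D)$. ∎

### B. Proof of Theorem 2

By (13), it suffices to prove (10) for $I_{W,n}(D)$. Below, $C$ denotes constants that do not depend on $n$.

*The limiting field.* Let $\pi=P^\star_{U'}$. For integers $y\ge0$, put $M_u(y)=-\sum_{i\le y}\xi(u,Z_{u,i})$. Interpolate linearly, and set $M_u(y)=0$ for $y<0$. These are independent centered random walks with bounded steps. Doob's inequality gives

$$\mathbb E\sup_{|y'-y|\le r}|M_u(y')-M_u(y)|^2\le Cr\qquad(y\in\mathbb R,\ r\ge1). \tag{17}$$

Every action sequence reads initial segments of the stacks, so

$$\sum_{t=1}^n\xi(U_{t-1},X_t)=-\sum_uM_u\big(n\hat P_{U'}(u)\big). \tag{18}$$

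For $z\in\mathbb R^{\mathcal T}$, define

$$Y_n(z)=n^{-1/3}\sum_u\Big[M_u\big(n\pi_u+n^{2/3}z_{U'}(u)\big)-M_u(n\pi_u)\Big],\qquad Y(z)=\sum_u\sigma_u\beta_u\big(z_{U'}(u)\big).$$

By Donsker's theorem, $Y_n$ converges in law to $Y$, uniformly on compact sets. By (17), $\mathbb E\sup_{\|z\|\le r}Y_n(z)^2\le Cr$ for $r\ge1$. Hence the expected maximum of $Y_n-\Gamma$ over a compact set converges to that of $Y-\Gamma$.

Apply the inequality $(y-b)_+\le y^2/(4b)$ on the shells $2^jr\le\|z\|\le2^{j+1}r$. For $a>0$ and $r\ge1$, this gives

$$\mathbb E\sup_{\|z\|\ge r}\big(Y_n(z)-a\|z\|^2\big)_+\le\sum_{j\ge0}\frac{C2^{j+1}r}{4a\,4^jr^2}=\frac{C}{ar}. \tag{19}$$

The same bounds hold for $Y$. By nondegeneracy, $\kappa<\infty$.

For any distribution $\mu$ on $\mathcal U$, the vector $\mu(u')Q(x\mid u')\mu(u)-P^\star$ lies in $\mathcal V$. So $z_{U'}$ ranges over all vectors with zero sum. If some $\sigma_u>0$, then $Y$ is a nonzero multiple of Brownian motion along a suitable line in $\mathcal V$. Such a process exceeds any parabola at points near zero, so $\kappa>0$.

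Finally, since $P^\star>0$ on $\mathcal T$, Taylor's formula gives

$$\Delta(P^\star+z)=\Gamma(z)+O(\|z\|^3) \tag{20}$$

for distributions $P^\star+z$ near $P^\star$.

*Converse.* Take any test channel with $\mathbb E[C_n]\le nD$, and put $\hat z=n^{1/3}(\hat P-P^\star)$. Since $\mathbb E[M_u(n\pi_u)]=0$, (16) and (18) give

$$n^{-1/3}\big(nF(D)-I(W;U_{[n]})\big)\le\mathbb E\big[Y_n(\hat z)-n^{2/3}\Delta(\hat P)\big]+o(1). \tag{21}$$

Let $e_n=\operatorname{dist}(\hat z,\mathcal V)$. This distance is at most a constant times the violation of the equations that define $\mathcal V$. Thus (15) gives $\mathbb E[e_n^2]=O(n^{-1/3})$.

By Pinsker's inequality, $\Delta(\hat P)$ is at least a positive constant times $\Gamma(\hat P-P^\star)$. By nondegeneracy, $\Gamma(z)+\operatorname{dist}(z,\mathcal V)^2$ is positive definite on $\mathbb R^{\mathcal T}$. So for some $a>0$,

$$n^{2/3}\Delta(\hat P)\ge a\|\hat z\|^2-Ce_n^2.$$

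Fix $r\ge1$ and $\varepsilon>0$, and split the expectation in (21) into three parts.

- The event $\{\|\hat z\|>r\}$ contributes at most $C/(ar)+o(1)$, by (19).
- The event $\{\|\hat z\|\le r,\ e_n>\varepsilon\}$ has vanishing probability. It contributes at most $o(1)$, by the Cauchy–Schwarz inequality.
- By (20), the remaining event contributes at most
$$\mathbb E\max\big\{Y_n(z)-\Gamma(z):\ \|z\|\le r,\ \operatorname{dist}(z,\mathcal V)\le\varepsilon\big\}+o(1).$$
Here we used that this maximum is nonnegative.

All the bounds are uniform over test channels. Let $n\to\infty$, then $\varepsilon\downarrow0$, and then $r\to\infty$. By the continuity of $Y$, the upper limit of (21) is at most $\kappa$.

*Achievability.* Fix $\varepsilon>0$. Choose a finite set $\mathcal Z=-\mathcal Z\subset\mathcal V$ with $\mathbb E\max_{\mathcal Z}(Y-\Gamma)\ge\kappa-\varepsilon$. Given $W$, draw $\zeta\in\mathcal Z$ with probabilities proportional to $2^{b(Y_n(z)-\Gamma(z))}$, where $b=\varepsilon^{-1}\log|\mathcal Z|$. The mean of $Y_n-\Gamma$ under these weights is within $\varepsilon$ of its maximum over $\mathcal Z$. The weights are continuous functions of $Y_n$, and the field $z\mapsto Y(-z)$ has the same law as $Y$. Therefore

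$$\liminf_n\mathbb E[Y_n(\zeta)-\Gamma(\zeta)]\ge\kappa-2\varepsilon,\qquad\mathbb E[\zeta]\to0. \tag{22}$$

Because $\mathbb E_{P^\star}[c]=D>D_{\min}$, there is $z^0\in\mathcal V$ with $\langle z^0,c\rangle=1$. For $z\in\mathcal Z$ and a parameter $\eta\in[-1,1]$, let

$$P^z=P^\star+n^{-1/3}(z+\eta z^0).$$

For large $n$, this is a positive distribution on $\mathcal T$ that satisfies the equality constraints of (2). For each $z$, run the causal policy $P^z_{U\mid X,U'}$ on the array $W$, with fresh randomization. The test channel outputs the actions of run $\zeta$.

Taken alone, run $z$ is a Markov chain whose triples have stationary law $P^z$. Its transition probabilities $P^z_{U\mid U'}$ are bounded below, uniformly in $n$ and $\eta$. It therefore mixes at a uniform geometric rate, and for every $\varphi:\mathcal T\to\mathbb R$,

$$\mathbb E\Big|\sum_{t=1}^n\varphi(U_{t-1},X_t,U_t)-n\,\mathbb E_{P^z}[\varphi]\Big|^2\le Cn\|\varphi\|_\infty^2. \tag{23}$$

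An $L^1$ error bound that holds for each run also holds for the selected run, up to the constant factor $|\mathcal Z|$.

Taking $\varphi=c$ and using (22), we get $n^{-2/3}(\mathbb E[C_n]-nD)=\eta+o(1)$, uniformly in $\eta$. The left side is continuous in $\eta$. We can thus choose $\eta=\eta_n\to0$ so that $\mathbb E[C_n]=nD$.

Let $L^z$ be the sum of $\imath_{P^z}+\lambda c$ along run $z$. Apply (12) to the pair $(\zeta,U_{[n]})$. As the reference law, take $\zeta$ uniform and the actions Markov with kernel $P^\zeta_{U\mid U'}$. This gives

$$I(W;U_{[n]})+\lambda nD\le\mathbb E[L^\zeta]+\log|\mathcal Z|. \tag{24}$$

Let $\nu_u$ be the number of occurrences of $u$ among $U_0,\dots,U_{n-1}$ in run $z$. By (8) and (18),

$$L^z=ng-\sum_uM_u(\nu_u)+\sum_{t=1}^n(\imath_{P^z}-\imath_{P^\star})(U_{t-1},X_t,U_t)+O(1).$$

The function $\imath_{P^z}-\imath_{P^\star}$ is $O(n^{-1/3})$, and its mean under $P^z$ is $\Delta(P^z)$. By (20) and (23), the last sum equals $n^{1/3}\Gamma(z+\eta z^0)$ up to $O(n^{1/6})$ in $L^1$.

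Put $m_u=nP^z_{U'}(u)$. By (23), $\mathbb P[|\nu_u-m_u|>2^j\sqrt n]\le C4^{-j}$. Splitting over these dyadic ranges, and using (17) and the Cauchy–Schwarz inequality, we obtain

$$\mathbb E|M_u(\nu_u)-M_u(m_u)|\le C\sum_{j\ge0}(2^j\sqrt n)^{1/2}\,2^{-j}=O(n^{1/4}).$$

Hence, up to $O(n^{1/4})$ in $L^1$,

$$L^z=ng-\sum_uM_u(n\pi_u)-n^{1/3}\big[Y_n(z+\eta_nz^0)-\Gamma(z+\eta_nz^0)\big].$$

By (17), deleting $\eta_nz^0$ changes the bracket by $o(1)$ in $L^1$. Now (22) and (24) give

$$I_{W,n}(D)\le nF(D)-(\kappa-2\varepsilon)n^{1/3}+o(n^{1/3}).$$

Let $\varepsilon\downarrow0$. ∎

### C. Proof of Theorem 3

Write $\Xi_t(u)=\xi(u,f(u,N_t))$. Then $\mathbb E[\Xi_t(u)]=0$ and $\xi(U_{t-1},X_t)=\Xi_t(U_{t-1})$.

Suppose that $\Xi_t(u)$ almost surely does not depend on $u$. The sum in (16) then has mean zero for every test channel. Hence $R_W(D)\ge F(D)$, and Theorem 1 gives equality.

Now suppose that it depends on $u$ with positive probability. Let the test channel look one step ahead and choose $U_t=u$ with probability

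$$\frac{P^\star(u\mid X_t,U_{t-1})\,2^{-\Xi_{t+1}(u)}}{A_t},\qquad A_t=\sum_{u}P^\star(u\mid X_t,U_{t-1})\,2^{-\Xi_{t+1}(u)}.$$

The disturbance $N_{t+1}$ is independent of $(X_t,U_{t-1})$, and all the weights $P^\star(u\mid x,u')$ are positive. The strict form of Jensen's inequality gives $\mathbb E[\log A_t\mid X_t,U_{t-1}]>0$. There are finitely many conditioning values, so $\mathbb E[\log A_t]\ge\gamma$ for some $\gamma>0$ and all $t$.

Use (12) with the Markov law $P^\star_{U\mid U'}$ as the reference, and then use (8). We get

$$I(W;U_{[n]})+\lambda\mathbb E[C_n]\le ng+\sum_{t=1}^n\mathbb E\big[\Xi_t(U_{t-1})-\Xi_{t+1}(U_t)-\log A_t\big]+O(1)\le n(g-\gamma)+O(1),$$

because the terms in $\Xi$ telescope.

Let $D_n=\mathbb E[C_n]/n$ be the cost of this channel. Mix it, with a small weight $\varepsilon$, with the channel of Proposition 1 at the level

$$D_n'=\frac{D-\varepsilon D_n}{1-\varepsilon}=D+O(\varepsilon).$$

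The mixture meets the cost constraint. By differentiability, $F(D_n')=g-\lambda D_n'+o(\varepsilon)$, uniformly in $n$. Mutual information is convex in the channel, so

$$R_W(D)\le\limsup_n\big[\varepsilon(g-\gamma-\lambda D_n)+(1-\varepsilon)F(D_n')\big]=F(D)-\varepsilon\gamma+o(\varepsilon).$$

This is less than $F(D)$ for small $\varepsilon$. ∎

### D. Proof of Proposition 1

The lower bound in (13) follows from $\mathbb E[\ell(B)]\ge H(B)\ge I(W;U_{[n]})$.

For the upper bound we use the following theorem of Li and El Gamal [14, Thm. 2]. Let a source and a nonnegative distortion measure have rate-distortion function $I$ at some level. Then every expected length greater than $I+\log(I+1)+6$ is achievable at that expected distortion, by a prefix-free code with a randomized encoder. We apply this to the source $W$, noting that $I\le n\log|\mathcal U|$ whenever $I$ is finite.

Finally, let $P$ be optimal in (2) at level $D-c_{\max}/n$. Draw $U_1\sim P_{U'}$ independently of $W$, and use the causal policy $P_{U\mid X,U'}$ afterwards. Each triple with $t\ge2$ has law $P$, so $\mathbb E[C_n]\le nD$. Taking $q$ in (12) to be the law of $U_{[n]}$ gives $I(W;U_{[n]})\le(n-1)K(P)$. ∎

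### E. Proof of Proposition 2

Fix $u_{[n]}$. A state sequence whose triples have empirical distribution $P$ has probability

$$\prod_tQ(x_t\mid u_{t-1})=2^{-nK(P)}\prod_tP(x_t\mid u_{t-1},u_t).$$

So the event $\{\hat P=P\}$ has probability at most $2^{-nK(P)}$. There are at most $(n+1)^{|\mathcal T|}$ empirical distributions. Under the product of the laws of $W$ and $U_{[n]}$, the mean of $2^{nK(\hat P)}$ is therefore at most $(n+1)^{|\mathcal T|}$. The Donsker–Varadhan inequality now gives the first bound in (14).

The second bound follows from $I(W;U_{[n]})\le\sum_tH(U_t\mid U_{t-1})$ and the concavity of conditional entropy.

For the stack mechanism,

$$\hat P_{U',X}(u,x)-\hat P_{U'}(u)Q(x\mid u)=\frac1n\sum_{i\le n\hat P_{U'}(u)}\big(\mathbf 1\{Z_{u,i}=x\}-Q(x\mid u)\big).$$

By Doob's inequality, the largest squared partial sum of length at most $n$ has mean at most $4\cdot n/4=n$. Summing over $(u,x)$ proves (15). ∎

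### F. Proof of Proposition 3

Fix $\varepsilon>0$. Take an optimizer of (6) at a level slightly below $D$, and mix it with a small amount of

$$P^0(u',x,u)=Q(x\mid u')/|\mathcal U|^2.$$

The function $H(U\mid U')-K$ is concave, and it is positive at $P^0$. We thus obtain a distribution $P$ that is positive on $\mathcal T$ and has $P_U=P_{U'}$, together with numbers $d,r_1,r,r_2$ such that

$$\mathbb E_P[c]<d<D,\qquad K(P)<r_1<r<r_2<H_P(U\mid U'),\qquad r<G(D)+\varepsilon.$$

Run an auxiliary chain from $u_0$ for $k$ steps, with $(X_t,U_t)\sim P_{X,U\mid U'}(\cdot\mid U_{t-1})$. By the law of large numbers, the event

$$\sum_{t\le k}\imath_P(U_{t-1},X_t,U_t)\le kr_1,\qquad\prod_{t\le k}P(U_t\mid U_{t-1})\le2^{-kr_2},\qquad C_k\le kd$$

has probability tending to one. Let $\mathcal A$ be the set of words $u_{[k]}$ given which this event has conditional probability at least $1/2$. For large $k$, the set $\mathcal A$ has probability at least $1/2$, so $|\mathcal A|\ge2^{kr_2-1}$. By a change of measure, each word in $\mathcal A$ has cost at most $kd$ in the true plant with probability at least $2^{-kr_1-1}$.

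Choose $\lfloor2^{kr}\rfloor$ words from $\mathcal A$, append $u_0$ to each, and call the resulting set $\mathcal B$. Concatenations of these blocks form a $|\mathcal B|$-ary tree. Call an edge *good* if the first $k$ steps of its block cost at most $kd$.

The edges leaving different vertices read disjoint sets of entries of $W$, and every block starts after the action $u_0$. So the good edges below any vertex form a Galton–Watson process. Its mean offspring number is at least $\lfloor2^{kr}\rfloor2^{-kr_1-1}$. Fix $k$ so large that this exceeds one and $(kd+c_{\max})/(k+1)<D$. The process then survives with some probability $\rho>0$.

Use the codebook $\mathcal B^m$, where $m=\lfloor n/(k+1)\rfloor$, padded to length $n$. Its rate is at most $r+o(1)$. Put $j=\lceil\sqrt m\rceil$. With probability $1-(1-\rho)^{|\mathcal B|^j}\to1$, some vertex at depth $j$ starts an infinite good path, and the encoder selects that path. The expected cost per step is at most $(kd+c_{\max})/(k+1)+o(1)$, which is below $D$ for large $n$. ∎

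### G. Proof of Proposition 4

*Upper bound.* Let $P_{U',S}$ be optimal in (7) at level $D-c_{\max}/n$. Let $\Sigma$ consist of independent draws $U_1\sim P_{U'}$ and $S_{t,u}\sim P_{S\mid U'=u}$. For $t\ge2$, set $U_t=S_{t,U_{t-1}}(X_t)$. Then $\mathbb E[C_n]\le nD$ and

$$H(U_{[n]}\mid\Sigma)=(n-1)J(D-c_{\max}/n).$$

By Carathéodory's theorem, we can give $\Sigma$ a law with at most three values while preserving this conditional entropy and the expected cost. The resulting causal policy has $H(U_{[n]})\le nJ(D-c_{\max}/n)+\log3$. Its law is the same under every mechanism, so one Huffman code for $U_{[n]}$ serves them all.

*Lower bound.* Let $-\lambda\le0$ be a subgradient of $J$ at $D$. Fix a decoder. Call its outputs codewords, and let $L(u_{[n]})$ be the length of the shortest string that is decoded to $u_{[n]}$.

Put $V(u_{[n]})=L(u_{[n]})$ for codewords. For each shorter prefix $w=u_{[t-1]}$ of a codeword, define recursively

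$$V(w,x)=\min_u\big\{\lambda c(x,u)+V(wu)\big\},\qquad V(w)=\sum_xQ(x\mid u_{t-1})V(w,x).$$

The minimum is over those $u$ for which $wu$ is a prefix of a codeword. The minimizers define a causal policy $U_t=S_t(X_t)$, where $S_t$ is determined by $U_{[t-1]}$. Under this policy, Kraft's inequality gives

$$V(\varnothing)=\mathbb E[L(U_{[n]})+\lambda C_n]\ge H(U_{[n]})+\lambda\mathbb E[C_n]=\sum_{t=1}^n\Lambda(P_{U_{t-1},S_t}).$$

Here $\Lambda=H(U\mid U',S)+\lambda\mathbb E[c]$ is a linear function of $P_{U',S}$. It is at least $J(D)+\lambda D$ whenever $P_U=P_{U'}$. The time average of the laws $P_{U_{t-1},S_t}$ violates that constraint by at most $2/n$. By compactness, uniformly over decoders,

$$V(\varnothing)\ge n\big(J(D)+\lambda D\big)-o(n). \tag{25}$$

Put $\phi_w(x)=V(w,x)-V(w)$, and put $\phi_w=0$ for all other histories. Each $\phi_w$ has mean zero under $Q(\cdot\mid u_{t-1})$. It is bounded by $\lambda c_{\max}$, because $V(w,\cdot)$ varies by at most that amount. Summing the inequalities $\lambda c(x_t,u_t)+V(u_{[t]})\ge V(u_{[t-1]},x_t)$ shows that, for every codeword and every state sequence,

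$$L(u_{[n]})+\lambda C_n\ge V(\varnothing)+\sum_{t=1}^n\phi_{u_{[t-1]}}(x_t). \tag{26}$$

Fix $\varepsilon>0$. For each $u$, consider the functions that are bounded by $\lambda c_{\max}$ and have mean zero under $Q(\cdot\mid u)$. Choose a finite $\varepsilon$-net of this set in the supremum norm. Label a history $w$ by $(u,\psi)$, where $u$ is its last action and $\psi$ is a net point nearest to $\phi_w$. The number $m_\varepsilon$ of labels depends neither on $n$ nor on the decoder.

Give each label $(u,\psi)$ its own independent stack of i.i.d. samples from $Q(\cdot\mid u)$. Along any action sequence, the $i$th occurrence of a label reads the $i$th entry of its stack. A fixed action sequence reads distinct entries at fixed positions, so this is a mechanism.

Replacing each $\phi_w$ by its net point changes the sum in (26) by at most $n\varepsilon$. What remains is one initial partial sum from each stack. By Doob's inequality, the largest absolute partial sum of length at most $n$ has mean at most $2\lambda c_{\max}\sqrt n$. By (25) and (26), every encoder with $\mathbb E[C_n]\le nD$ therefore has

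$$\mathbb E[\ell(B)]\ge nJ(D)-n\varepsilon-2m_\varepsilon\lambda c_{\max}\sqrt n-o(n).$$

Divide by $n$, let $n\to\infty$, and then let $\varepsilon\downarrow0$. ∎

### H. Proof of Proposition 5

Since $D>D_{\min}$, program (2) has a feasible point that is positive on $\mathcal T$. One is obtained by mixing an optimizer at $D_{\min}$ with a little of $P^0$. Suppose that $P^\star$ vanished somewhere on $\mathcal T$. As $P^\star_{U',U}>0$, the derivative of $K$ toward the positive point would be $-\infty$, contradicting optimality. So $P^\star>0$ on $\mathcal T$, and $K$ is smooth near $P^\star$ with gradient $\imath_{P^\star}$.

Let $-\lambda$ be any subgradient of $F$ at $D$. Then $P^\star$ minimizes $K(P)+\lambda\mathbb E_P[c]$ under the equality constraints of (2), and the minimum is $g=F(D)+\lambda D$. The Lagrange condition is (8). The multipliers of $P_U=P_{U'}$ give $v$. The multipliers $b(u',x)$ of $P_{U',X}=P_{U'}Q$ enter through

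$$\xi(u',x)=b(u',x)-\sum_{x'}Q(x'\mid u')\,b(u',x').$$

Call a function on $\mathcal T$ *separable* if it is a function of $(u',x)$ plus a function of $(u',u)$. If $\imath_{P^\star}$ were separable, then $X$ and $U$ would be conditionally independent given $U'$, and $F(D)$ would vanish. By (8), $\imath_{P^\star}+\lambda c$ is separable. This rules out $\lambda=0$. It also rules out two different values of $\lambda$, since then $c$, and hence $\imath_{P^\star}$, would be separable. So $F$ is differentiable at $D$ and $\lambda>0$, which forces $\mathbb E_{P^\star}[c]=D$.

Varying $u$ in (8) determines $v$ up to a constant, and hence determines $\xi$. For every $P$ on $\mathcal T$ we have $K(P)=\Delta(P)+\mathbb E_P[\imath_{P^\star}]$. By (8), every optimizer of (2) thus has $\Delta=0$, so $\xi$ does not depend on the choice of $P^\star$.

Applying the same identity to $\hat P$ gives

$$nK(\hat P)=n\Delta(\hat P)+ng-\lambda C_n+\sum_{t=1}^n\xi(U_{t-1},X_t)+v(u_0)-v(U_n).$$

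Take expectations and use (14) to obtain (16). ∎

## IV. Examples

### A. Hamming cost and the binary kernels of [1]

Let $\mathcal X=\mathcal U$, $c(x,u)=\mathbf 1\{x\ne u\}$, and $Q>0$. At $D=0$, program (2) has exactly one feasible point. It has $P_{U',U}>0$ and $K=H(X\mid U')>0$. By compactness, all small $D>0$ are regular.

Every regular level is also nondegenerate. The matrix $2^{-\lambda c(x,u)}$ is invertible, so by (8) the vectors $P^\star(\cdot\mid u',u)$, $u\in\mathcal U$, are linearly independent for each $u'$. If $z\in\mathcal V$ and $\Gamma(z)=0$, the constraint $z_{U',X}=z_{U'}Q$ then forces $z_{U',U}=z_{U'}P^\star_{U\mid U'}$. Thus $z_{U'}$ is an invariant vector of a positive stochastic matrix and has zero sum. It follows that $z=0$.

*The symmetric kernel.* Take the kernel of Remark 1 and $0<D<\theta<1/2$. By [1, Appendix], $F(D)=h(\theta)-h(D)$. The optimizer has uniform $U'$, switches the action with probability $(\theta-D)/(1-2D)$, and has $X\ne U$ with probability $D$ given $(U',U)$. So $D$ is regular, and (8) holds with

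$$\lambda=\log\frac{1-D}{D},\qquad v=0,\qquad\xi(u,x)=\log\frac1{Q(x\mid u)}-h(\theta).$$

The three mechanisms of Remark 1 behave as follows.

- For additive noise, the condition of Theorem 3 holds. By (13), (16) and Proposition 1, $nR_{W,n}(D)=nF(D)+O(\log n)$.
- For replacement by a fair bit, the new bit agrees with one action and differs from the other. The condition fails, so $R_W(D)<F(D)$.
- For stacks, Theorem 2 applies. The Appendix shows that

$$\kappa=\kappa_0\left(\frac{\sigma^4\,D(1-D)}{(\theta-D)^2\log e}\right)^{1/3},\qquad\sigma^2=\theta(1-\theta)\log^2\frac{1-\theta}{\theta}. \tag{27}$$

Here $\kappa_0=\mathbb E\max_{s\in\mathbb R}\{\beta(s)-s^2/2\}\approx0.996$; see [16].

*Asymmetric kernels.* Let the crossover probabilities $\alpha_1\ne\alpha_2$ lie in $(0,1/2)$. The numerical example of [1] has $(\alpha_1,\alpha_2)=(0.4,0.3)$. At every regular level, *every* table mechanism has $R_W(D)<F(D)$.

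Indeed, the condition of Theorem 3 would make $\xi(0,\cdot)$ and $\xi(1,\cdot)$ equal in law. These are centered two-point variables with different sets of masses, so both would vanish. Taking $u=u'$ in (8) and normalizing $P^\star(\cdot\mid u,u)$ would then give $1-\alpha_i+\alpha_i2^{-\lambda}=2^{-g}$ for $i=1,2$. This is impossible for $\lambda>0$.

### B. The gap below $F$ is unbounded

Let $\mathcal X=\{0,\dots,m\}$. An action consists of a guess $\hat x\in\mathcal X$ and a switch bit, and the cost is $\mathbf 1\{x\ne\hat x\}$. The disturbance consists of a fair bit and an independent uniform element of $\{1,\dots,m\}$. The state is $0$ if the last switch bit matches the fair bit, and it is the uniform element otherwise.

For every action, the next state has entropy $1+\frac12\log m$. Fano's inequality gives $F(D)\ge(\frac12-D)\log m$. An encoder that announces the next fair bit keeps the state at $0$ after the first step. Hence $G(D)\le R_W(D)\le1$ for all $D>0$ and all $m$.

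### C. The gap above $F$ can be logarithmic

The conditional strong functional representation lemma, as stated in [2, Lemma 1], gives

$$J(D)\le F(D)+\log(F(D)+3.4)+1.$$

The following example shows that this is tight up to an additive constant.

Let $\mathcal X=\mathcal U=\{0,1\}^m$ with $m\ge2$, and let $Q$ be uniform. Let $A(x,u)$ be the length of the longest common prefix of $x$ and $u$. Take $c=m-A$ and $D=(m+1)/2$.

Suppose that a map $s$ takes the value $u$ with probability $p$. Then

$$\mathbb E[A\mid s(X)=u]\le\sum_{j\ge1}\min\{1,2^{-j}/p\}\le\log(1/p)+1.$$

Hence $J(D)\ge m-D-1=(m-3)/2$.

For $F$, choose $A$ uniformly in $\{0,\dots,m-1\}$. Then choose $U$ uniformly among the strings that share a prefix of exactly that length with $X$, and let $U'$ be independent and uniform. The cost is $D$, and $H(U\mid X)=\log m+(m-1)/2$. So

$$F(D)\le(m+1)/2-\log m\le m/2.$$

Therefore $J(D)-F(D)\ge\log m-2\ge\log F(D)-1$. Since $J(D)\to\infty$ with $m$, the upper bound on $J$ shows that $F(D)\to\infty$ as well. By Theorem 1(b), a decoder designed from $Q$ alone must pay the logarithmic term of (3), even with full preview.

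## V. Conclusion

For a finite STIC system and $D>D_{\min}$, the single-letter formula of [1] is exactly the worst-case rate of an encoder with full preview. As a converse for all mechanisms, it must be weakened to $G(D)$. As an achievability result for one decoder that serves all mechanisms, it must be raised to $J(D)$. At regular nondegenerate levels, preview of the stacks saves $\kappa n^{1/3}+o(n^{1/3})$ bits relative to $nF(D)$.

Several questions remain. We have not computed $R_W(D)$ for table mechanisms that fail the condition of Theorem 3, nor the second-order term at degenerate levels. We also do not know whether another mechanism attains $F(D)$ with a smaller correction than $n^{1/3}$ when no table mechanism attains it.

## Appendix

We derive (27). Write $z_{U'}=(-s,s)$. The field in (11) is $\sigma\beta_0(-s)+\sigma\beta_1(s)$, which has the law of $\sqrt2\,\sigma\beta(s)$. It remains to minimize $\Gamma$ for a given $s$.

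The constraint $z_U=z_{U'}$ says that $z_{U',U}(0,1)$ and $z_{U',U}(1,0)$ have a common value $\tau$. Let $y(u',u)$ be the expression that is squared in (9), evaluated at $x\ne u'$. At $x=u'$ that expression equals $-y(u',u)$. Thus

$$\Gamma(z)=\frac{\log e}{2D(1-D)}\sum_{u',u}\frac{y(u',u)^2}{P^\star_{U',U}(u',u)}.$$

The constraint $z_{U',X}=z_{U'}Q$ reads

$$\sum_uy(u',u)=(\theta-D)z_{U'}(u')-(1-2D)\tau.$$

Since $P^\star_{U'}$ is uniform, the Cauchy–Schwarz inequality shows that the minimum over $y$ of the double sum is

$$2\sum_{u'}\big((\theta-D)z_{U'}(u')-(1-2D)\tau\big)^2=4(\theta-D)^2s^2+4(1-2D)^2\tau^2.$$

The best choice is $\tau=0$. So the minimum of $\Gamma$ is $bs^2/2$, where

$$b=\frac{4(\theta-D)^2\log e}{D(1-D)}.$$

By Brownian scaling, $\mathbb E\max_s\{a\beta(s)-bs^2/2\}=\kappa_0(a^4/b)^{1/3}$. Taking $a^2=2\sigma^2$ gives (27).
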